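# Copeland Dueling Bandit Problem: The Finite-Time Price of the Optimal Regret Constant

Claude

*Autonomous unpublished manuscript*

## Abstract

Komiyama, Honda, and Nakagawa (2016) showed that the optimal regret of the $K$-armed Copeland dueling bandit problem on a fixed preference matrix $M$ is asymptotically $C^*(M)\log T$. We ask how far this can be strengthened to a bound of the form $\rho\,C^*(M)$ that holds for all matrices at a given horizon $T$. If the Copeland winner is unique, the best $\rho$ is of order $K\log T+K^2$, up to a factor $\log\log T$ on the second term. A factor $K$ is thus lost at arbitrarily long horizons. If several winners are allowed, the best $\rho$ is not logarithmic: its order in $T$ is exactly $\sqrt{T\log T}$. Moreover, the factors that one algorithm attains on these two classes have product $\Omega(T)$, and this trade-off is tight up to a factor $\log T$. Our upper bounds depend on the matrix only through $C^*(M)$.

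## 1 Introduction

In the dueling bandit problem (Yue et al., 2012), a forecaster repeatedly selects two of $K$ arms and observes which one is preferred. Preferences may be cyclic, so an arm that beats all the others, called a Condorcet winner, need not exist. A standard substitute is a Copeland winner, an arm that is beaten by the fewest others.

Komiyama et al. (2016) determined the asymptotic difficulty of this problem. They defined a constant $C^*(M)$ by a linear program and proved that every strongly consistent algorithm has regret at least $(C^*(M)-o(1))\log T$. Their algorithm CW-RMED attains this rate under a uniqueness assumption on the optimal solution.

The remainder in that upper bound depends on $M$, and it diverges when two arms are nearly tied, even if the linear program makes no use of that pair. Nothing similar happens in the standard bandit problem. For unit-variance Gaussian arms with means in $[0,1]$, the regret of UCB is within an absolute factor of the bound of Lai and Robbins (1985) on every instance and at every horizon $T\ge2$ (Lattimore and Szepesvári, 2020, Theorem 7.1). In this paper, we study the best guarantee of this kind for Copeland winners.

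### 1.1 Related work

Asymptotic constants for general structured problems go back to Graves and Lai (1997). They are known to be misleading in some finite-time settings. Marinov et al. (2022) showed this for feedback graphs. Wagenmaker and Foster (2023) attributed it to the cost of learning an optimal allocation, and they bounded that cost for general model classes with a unique optimal decision.

For identifying a Condorcet winner, Karnin (2016) and Saad et al. (2026) separated the cost of locating informative pairs from the cost of verifying them. One factor $K$ in our $K^2$ term has this origin. Our other losses come from a feature of Copeland regret that has no counterpart in identification: the price of a comparison is unobserved, and it depends on other comparisons.

**Existing results on the Copeland dueling bandit problem:** The problem was introduced by Urvoy et al. (2013). Finite-time regret bounds were given by Zoghi et al. (2015) for CCB and SCB, and by Wu and Liu (2016) for Double Thompson Sampling. Bengs et al. (2024) studied identification. These regret bounds contain inverse gaps that $C^*(M)$ does not control. For example, they diverge on the matrices $A(\pi,J)$ of Appendix B as $\eta\to0$, although $C^*\le10K$ there. To our knowledge, no nontrivial regret bound in terms of $C^*(M)$, $K$, and $T$ alone was known.

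**Table 1.** The smallest $\rho$ such that some algorithm has $\mathbb E[R(T)]\le\rho\,C^*(M)$ throughout a class, up to absolute constants ($K\ge50$, $T\ge K^9$).

| Class | Lower bound | Upper bound |
|---|---|---|
| Unique winner | $K\log T+K^2$ | $K\log T+K^2\log\log T$ |
| All matrices | $\sqrt{T+T(\log T)/K}$ | $\sqrt{T\log T}$ |

**Contributions:** First, we derive the lower bounds in Table 1, together with a trade-off between the two classes (Section 3). Second, we show that every solution of the linear program is governed, up to a factor two, by a single threshold (Section 4.1). Finally, we use this structure to analyze two algorithms that attain the upper bounds (Sections 4.2 and 4.3).

## 2 Problem Setup

A preference matrix $M=\{\mu_{ij}\}_{i,j\in[K]}$ satisfies $\mu_{ij}=1-\mu_{ji}$, and $\mu_{ij}\ne1/2$ for $i\ne j$. In each of $T$ rounds, the algorithm draws a pair $(i,j)$, possibly with $i=j$, and observes an independent Bernoulli$(\mu_{ij})$ outcome. Algorithms may be randomized and may know $T$. We assume $K\ge3$ and $T\ge\max\{K,16\}$. The notation $\lesssim$ and $\gtrsim$ hides absolute constants only.

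If $\mu_{ij}>1/2$, we call $e=(i\to j)$ an *arc* with *gap* $\mu_{ij}-1/2$. It is a win of $i$ and a loss of $j$. Let $L_i$ be the number of losses of $i$, and let $L=\min_iL_i$ and $g_i=L_i-L$. The set of Copeland winners is $W=\{i:g_i=0\}$. Drawing $(i,j)$ costs
$$r_{ij}=\frac{g_i+g_j}{2(K-1)}\le1,$$
and the regret $R(T)$ is the total cost. A pair of winners is *free*. We exclude the case $W=[K]$, in which the regret is always zero.

For an arc $e=(i\to j)$, let $r_e=r_{ij}$, $\gamma_e=g_i+g_j$, and $h_e=(\mu_{ij}-1/2)^{-2}\ge4$. Let $d_e=d_{\rm KL}(\mu_{ij},1/2)$ be the Bernoulli Kullback–Leibler divergence. It satisfies $h_e/4\le1/d_e\le h_e/2$.

Given weights $x_e\in[0,1]$ on the arcs, write $x(F)=\sum_{e\in F}x_e$. We call $x$ a *cover* for $w\in W$ if $x(F)\ge1$ for every set $F$ of arcs whose reversal makes $w$ a non-winner. The constant of Komiyama et al. (2016, Theorem 2) is
$$C^*(M)=\min_{w\in W}\ \min_{x\text{ a cover for }w}\ \sum_e\frac{r_ex_e}{d_e}.$$
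Appendix A checks that this agrees with their formulation. We use the following covers repeatedly:

> (★) If a set of arcs contains $K-1-\theta$ wins of $w$ and $\theta$ losses of every other arm, then its indicator is a cover for $w$.

Fix an algorithm and a horizon. Let $\rho_{\rm all}$ be the supremum of $\mathbb E_M[R(T)]/C^*(M)$ over all matrices, and let $\rho_{\rm uni}$ be the supremum over matrices with $|W|=1$. If the asymptotic theory held uniformly, both could be made close to $\log T$.

## 3 Regret Lower Bounds

In this section, $K\ge50$ and $T\ge K^9$. We have not optimized these thresholds.

**Theorem 1.** *For every algorithm there is a matrix with a Condorcet winner, and with all gaps at least $K^{-2}(\log T)^{-1/2}$, on which*
$$\mathbb E[R(T)]\gtrsim(K\log T+K^2)\,C^*(M).$$
*In particular, $\rho_{\rm uni}\gtrsim K\log T+K^2$.*

Intuitively, suppose that either of two losses suffices to rule out a rival of the winner. One costs about $1/K$ per draw and the other about $1$, so the linear program uses the first. Which one is cheap may depend on near-ties elsewhere, and then an algorithm must pay the average price. If a single informative loss is hidden among $K$ pairs, the search costs another factor $K$, although without the factor $\log T$. The proof is in Appendix B.

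The theorem also shows how late the asymptotic regime begins. On the matrices with all gaps at least $\Delta$, every algorithm exceeds $C^*(M)\log T$ by a factor $\Omega(K)$ in the worst case, as long as $K^9\le T\le\exp(K^{-4}\Delta^{-2})$.

### 3.1 Several Copeland winners

**Theorem 2.** *Every algorithm satisfies*

*(i) $\rho_{\rm all}\,\rho_{\rm uni}\gtrsim T$, and hence $\rho_{\rm all}\gtrsim\sqrt T$;*

*(ii) $\rho_{\rm all}\gtrsim\sqrt{T(\log T)/K}$.*

The linear program charges nothing for a free pair, however small its gap. An algorithm can exploit such a pair only if it knows that both arms are winners, and the matrices used for (i) hide this information. Consequently, for fixed $K$, any algorithm with $\rho_{\rm uni}=O(\log T)$ has $\rho_{\rm all}=\Omega(T/\log T)$.

Part (ii) uses a second feature of the program: a cover for $w$ needs no weight on the losses of $w$ itself. We build two indistinguishable matrices in which different arms enjoy this exemption. The algorithm must verify a loss of one of these arms with high confidence, and in one of the two matrices this work is expensive. The proofs are in Appendix C.

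## 4 Algorithms

Both algorithms maintain, for each arm $j$, the number $s_j$ of its established losses and the number $u_j$, defined as $K-1$ minus its established wins. Arm $i$ is *certified* if $u_i\le s_j$ for all $j\ne i$. If everything established is true, a certified arm is a winner. To *commit* to $i$ is to draw $(i,i)$ in all remaining rounds.

### 4.1 Structure of an optimal solution

Fix $w$ and $x$ attaining $C^*=C^*(M)$. Let $E_w$ be the set of wins of $w$, and for $j\ne w$ let $E_j$ be the set of losses of $j$. Put
$$G=\sum_e\gamma_ex_eh_e\le8(K-1)C^*,\qquad G_j=\sum_{e\in E_j}\gamma_ex_eh_e .$$
Then $G_w\le G$ and $\sum_{j\ne w}G_j\le G$.

**Lemma 3** (Threshold structure). *There is an integer $\theta$ with $L\le\theta\le\min_{j\ne w}L_j$ such that the following hold, where $b_w=\theta-L+1$ and $b_j=L_j-\theta+1$ for $j\ne w$.*

*(a) For every $j$ and every $U\subset E_j$ with $|U|\ge b_j$, we have $x(U)\ge|U|/(2b_j)\ge1/2$.*

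*(b) If $|W|=1$, every such $U$ satisfies $\sum_{e\in U}\gamma_ex_e\ge|U|/4$.*

*(c) If $\theta=L$, which is forced when $|W|\ge2$, then $x_e\ge1/2$ for all $e\in E_w$.*

*(d) $K\le2\sum_jg_j\le G$. In particular, $C^*\ge1/8$.*

The algorithm ECW-RMED of Komiyama et al. (2016) imposes constraints of type (a) with the threshold fixed at $L$. The lemma says that a suitably chosen threshold loses only a factor two. Its proof is in Appendix A.

Suppose that everything established is true. Then fewer than $b_j$ arcs of $E_j$ remain unestablished exactly when $s_j\ge\theta$ (for $j\ne w$) or $u_w\le\theta$ (for $j=w$). Once this holds for all $j$, arm $w$ is certified. The algorithms do not compute $w$, $x$, or $\theta$.

### 4.2 SCAN: a unique winner

SCAN is built from a truncated sequential test in the style of Wald (1945). The *test of $i\to k$ at level $t$* draws fresh outcomes $X_1,X_2,\dots$ of $(i,k)$ and tracks
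$$S_n=\sum_{m\le n}\Bigl(X_m-\frac12-\frac1{2\sqrt t}\Bigr).$$
It rejects as soon as $S_n\le-\sqrt t$. It accepts if it has not rejected after $\lceil32t\log T\rceil$ draws.

The *in-scan* of arm $j$ runs through the levels $t=1,2,4,\dots$. At each level it tests every $k\to j$ that it has not yet accepted. The *out-scan* does the same for $j\to k$. The in-scan determines $s_j$ and the out-scan determines $u_j$. Scans share no samples and can be paused after any draw.

Ties between arms are broken with separate *scouting* samples, kept for each ordered pair. Let $n_{ik}$ be their number, $\hat\mu_{ik}$ their mean, and $n_i=\sum_kn_{ik}$. Let $z_{ik}=\sqrt{n_{ik}}(\hat\mu_{ik}-1/2)$, with $z_{ik}=0$ if $n_{ik}=0$.

**Algorithm 1 (SCAN).** Repeat the following cycle until some arm is certified, and then commit to it.

1. Let $\ell=\min_js_j$. In the first cycle, and whenever $\ell$ has changed, discard all scouting samples and set $\psi_i\leftarrow\log\log T$ for all $i$.
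2. Let the *leader* $i$ minimize $n_i/\psi_i$ among the arms with $s_i=\ell$. Let $j$ minimize $s_j$ among the arms other than $i$.
3. Let $k\ne i$ minimize $z_{ik}$ among the arms for which the in-scan of $i$ has not accepted $k\to i$. Set $\psi_i\leftarrow\max\{\psi_i,(z_{ik})_+^2\}$, and then take one scouting sample of $(i,k)$.
4. Advance the in-scan of $i$, the in-scan of $j$, and the out-scan of $i$ by one draw each.

**Theorem 4.** *On every matrix with a unique Copeland winner, SCAN satisfies*
$$\mathbb E[R(T)]\lesssim(K\log T+K^2\log\log T)\,C^*(M).$$

The proof is in Appendix D. The bound matches Theorem 1 up to an absolute constant whenever $\log T\ge K\log K$.

### 4.3 PROBE: any number of winners

With several winners, waiting for a certificate may be too expensive. PROBE instead makes a fixed number of optimistic guesses and commits to a random one. Optimism about Copeland scores is used in CCB (Zoghi et al., 2015), and the random choice is the usual online-to-batch conversion.

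PROBE pools all samples of a pair. Let $\lambda=\lceil2\log T\rceil$. A pair drawn $n$ times has *level* $n/(4\lambda)$. The arc $i\to k$ becomes established once its empirical mean satisfies $\hat\mu_{ik}-1/2\ge\sqrt{\lambda/n}$. A pair is *open* until one of its directions is established. To *raise* a pair to level $t$ is to draw it while it is open and its level is below $t$. The value $\ell=\min_js_j$ is updated after every draw.

**Algorithm 2 (PROBE).** The input is an integer $v\ge K$. If at any time an arm is certified, commit to it.

1. For $t=1,\dots,\lceil v/K\rceil$, raise every pair to level $t$.
2. For $m=1,\dots,v$:
   - (a) While some open pair $\{i,k\}$ has $s_i=\ell$ and level below $v/(s_k-\ell+1)$, draw it.
   - (b) Among the arms with $s_i=\ell$, select an arm $i_m$ with the fewest open pairs.
   - (c) If this arm has now been selected $t$ times, raise all its pairs to level $t$.
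3. Commit to $i_m$, where $m$ is uniform on $\{1,\dots,v\}$.

**Theorem 5.** *PROBE satisfies*
$$\rho_{\rm all}\lesssim v\log T+\frac Tv+K^4\log T,\qquad\rho_{\rm uni}\lesssim\frac Tv+K^4\log T.$$
*In particular, if $T\ge K^9$ and $v=\lceil\sqrt{T/\log T}\rceil$, then $\mathbb E[R(T)]\lesssim C^*(M)\sqrt{T\log T}$ on every matrix.*

The proof is in Appendix E. By Theorem 2(ii), the dependence on $T$ is optimal. Moreover, for $\sqrt{T/\log T}\le v\le T/(K^4\log T)$ we obtain $\rho_{\rm uni}\lesssim T/v$ and $\rho_{\rm all}\lesssim v\log T$. Varying $v$ therefore traces the trade-off in Theorem 2(i) up to a factor $\log T$.

## 5 Conclusion

The asymptotically optimal constant of the Copeland dueling bandit problem controls finite-time regret without any gap-dependent remainder, but at a price. For large $T$, the factor $\log T$ must become $K\log T$ when the winner is unique, and it must grow as $\sqrt{T\log T}$ in general.

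Two gaps remain in Table 1. The first is the factor $\log\log T$ on the $K^2$ term. The second is a factor of order $\sqrt{\min\{K,\log T\}}$ in the joint dependence on $K$ and $T$ for general matrices.

## References

- V. Bengs, B. Haddenhorst, and E. Hüllermeier. Identifying Copeland winners in dueling bandits with indifferences. *AISTATS*, 2024.
- T. L. Graves and T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. *SIAM J. Control Optim.*, 1997.
- W. Hoeffding. Probability inequalities for sums of bounded random variables. *JASA*, 1963.
- Z. Karnin. Verification based solution for structured MAB problems. *NIPS*, 2016.
- E. Kaufmann, O. Cappé, and A. Garivier. On the complexity of best-arm identification in multi-armed bandit models. *JMLR*, 2016.
- J. Komiyama, J. Honda, and H. Nakagawa. Copeland dueling bandit problem: Regret lower bound, optimal algorithm, and computationally efficient algorithm. *ICML*, 2016. arXiv:1605.01677.
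- T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.*, 1985.
- T. Lattimore and C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- T. V. Marinov, M. Mohri, and J. Zimmert. Stochastic online learning with feedback graphs: Finite-time and asymptotic optimality. *NeurIPS*, 2022.
- E. M. Saad, V. Thuot, and N. Verzelen. The sampling complexity of Condorcet winner identification in dueling bandits. arXiv:2603.15189, 2026.
- T. Urvoy, F. Clérot, R. Féraud, and S. Naamane. Generic exploration and K-armed voting bandits. *ICML*, 2013.
- A. Wagenmaker and D. J. Foster. Instance-optimality in interactive decision making: Toward a non-asymptotic theory. *COLT*, 2023.
- A. Wald. Sequential tests of statistical hypotheses. *Ann. Math. Statist.*, 1945.
- H. Wu and X. Liu. Double Thompson sampling for dueling bandits. *NIPS*, 2016.
- Y. Yue, J. Broder, R. Kleinberg, and T. Joachims. The K-armed dueling bandits problem. *JCSS*, 2012.
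- M. Zoghi, Z. Karnin, S. Whiteson, and M. de Rijke. Copeland dueling bandits. *NIPS*, 2015.

## Appendix A. Facts and Proof of Lemma 3

**Fact 6** (Change of measure; see Kaufmann et al., 2016, Lemma 1). Consider two matrices with entries in $[1/4,3/4]$, where ties are allowed, and let $\mathbb P,\mathbb P'$ be the corresponding laws. Let $\sigma\le T$ be a stopping time, and let $N_e(\sigma)$ be the number of draws of pair $e$ up to $\sigma$. For every event $\mathcal E$ determined by time $\sigma$,
$$d_{\rm KL}(\mathbb P(\mathcal E),\mathbb P'(\mathcal E))\le\mathcal I:=6\sum_e\mathbb E[N_e(\sigma)](\mu_e-\mu'_e)^2,$$
where the expectation is under $\mathbb P$. Consequently, $|\mathbb P(\mathcal E)-\mathbb P'(\mathcal E)|\le\sqrt{\mathcal I/2}$. Also, $\mathbb P(\mathcal E)\ge1/2$ implies $\mathbb P'(\mathcal E)\ge e^{-2\mathcal I}/4$.

**Fact 7.** Let $\hat\mu_n$ be the mean of the first $n$ terms of an i.i.d. Bernoulli$(\mu)$ sequence, and let $Z=\max_{n\le T}n(\hat\mu_n-\mu)^2$. Then $\mathbb E[Z]\lesssim\log\log T$.

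Indeed, the maximal inequality of Hoeffding (1963), applied to each dyadic range of $n$, gives $\mathbb P(Z\ge z)\le2(1+\log_2T)e^{-z}$.

**The two formulations of $C^*$.** Komiyama et al. use the variables $q_e=x_e/d_e$. Let $L^{(2)}=\min_{j\ne w}L_j$. Their constraints are $x(I\cup S)\ge1$, where

- $j\ne w$ and $\max\{0,L-1\}\le l\le L^{(2)}$;
- $I$ consists of $l+1-L$ wins of $w$;
- $S$ consists of $(L_j-l-\mathbf 1\{(w\to j)\in I\})_+$ losses of $j$ to arms other than $w$.

Reversing $I\cup S$ gives $w$ exactly $l+1$ losses and $j$ at most $l$. Thus every cover satisfies these constraints.

Conversely, suppose that reversing $F$ leaves $j$ with fewer losses than $w$. Let $I$ be the wins of $w$ in $F$, let $S$ be the other losses of $j$ in $F$, and put $l=L+|I|-1$. Then $l\ge0$ and $|S|\ge L_j-l-\mathbf 1\{(w\to j)\in I\}$. If $l\le L^{(2)}$, it follows that $F$ contains one of their constraint sets. If $l>L^{(2)}$, a subset of $I$ is already a constraint set, for $l=L^{(2)}$ and an arm attaining $L^{(2)}$.

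**Proof of Lemma 3.** Let $\theta\ge L$ be the largest integer for which some $I\subset E_w$ with $|I|=\theta-L$ has $x(I)<1/2$. Reversing $I$ gives $w$ exactly $\theta$ losses and adds no loss to another arm. Since $x(I)<1$, arm $w$ remains a winner. Hence $\theta\le L_j$ for all $j\ne w$.

By maximality, any $b_w$ arcs of $E_w$ have weight at least $1/2$. Now let $j\ne w$ and let $S\subset E_j$ have $b_j$ arcs. Reversing $I\cup S$ leaves $j$ with at most $\theta-1$ losses and $w$ with at least $\theta$. Thus $x(S)\ge1-x(I)>1/2$. Averaging over the subsets of $U$ of size $b_j$ proves (a). Part (c) is the case $b_w=1$.

Suppose $|W|=1$. For $j\ne w$ and $e\in E_j$, we have $\gamma_e\ge g_j\ge\max\{1,b_j-1\}\ge b_j/2$. For $e=(w\to k)$, we have $\gamma_e=g_k\ge\max\{1,\theta-L\}\ge b_w/2$. So (b) follows from (a).

If $\theta\ge1$, then (a) with $U=E_j$, together with $h_e\ge4$, gives $G_j\ge2g_j$ for each $j\ne w$. If $\theta=0$, then $w$ beats every arm, and (c) gives $G_w\ge2\sum_jg_j$. Finally, $\sum_jg_j=K(K-1-2L)/2$ is a positive multiple of $K/2$. This proves (d). ∎

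## Appendix B. Proof of Theorem 1

In Appendices B and C, an arc is *strong* if its gap is $1/4$. Such an arc has $1/d_e\le8$. The symbols $c_1,c_2,\dots$ denote absolute constants, and $\kappa>0$ is an absolute constant chosen sufficiently small in terms of them.

**The matrices.** Let $Q=\{3,\dots,K\}$, $\epsilon=1/K$, and $\eta=K^{-2}(\log T)^{-1/2}$. Let $J\subset Q$ have one or two elements, and let $\pi$ be an ordering of $Q$ whose first element $j$ lies in $J$. Define $A(\pi,J)$ as follows.

- Arm 1 strongly beats every arm in $Q$.
- Each arm in $J$ beats arm 2 with gap $\epsilon$.
- All other gaps are $\eta$. Arm 1 beats arm 2, arm 2 beats $Q\setminus J$, and earlier arms in $\pi$ beat later ones.

Arm 1 is the Condorcet winner, $g_2\le3$, and $g_j=1$. The arm in position $p$ of $\pi$ has at least $p$ losses. Apply (★) with $\theta=1$ to the strong arcs and $j\to2$. This gives
$$C^*(A(\pi,J))\le8K+\frac4{2(K-1)}\cdot\frac{K^2}2\le10K.$$

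Let $D$ be a matrix with the same strong arcs, with all other gaps equal to $\eta$, and in which arm 2 beats every arm. By (★) with $\theta=0$, we have $C^*(D)\le K\eta^{-2}=K^5\log T$.

Suppose that $\mathbb E[R(T)]\le\rho C^*$ on all these matrices, where $\rho=\kappa K\log T$ or $\rho=\kappa K^2$. It suffices to derive a contradiction in each case.

**Two consequences.** Put $\beta=160\rho K$. Let $V(t)$ count the rounds up to $t$ in which the pair is not $(1,1)$. For $S\subset Q$, let $N_S(t)$ count the draws of the pairs $(2,k)$ with $k\in S$.

Let $A=A(\pi,J)$ and $A'=A(\pi',J)$. Suppose that every $k\in S$ has position at least $K/2$ in $\pi$ or in $\pi'$. We claim that
$$\mathbb P_A\bigl(N_S(T)\le8\beta,\ V(T)\le2K\beta\bigr)\ge3/4.\tag{1}$$

Both expected regrets are at most $\beta/16$. In $A$, every pair other than $(1,1)$ costs at least $1/(2K)$, so $\mathbb E_A[V(T)]\le K\beta/8$. Fact 6 therefore applies to $A$ and $A'$ with $\mathcal I\le3\eta^2K\beta\le1/32$, and their laws differ by at most $1/8$ on any event.

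By Markov's inequality, with $\mathbb P_A$-probability at least $3/4$, the sequence of drawn pairs has cost at most $\beta$ under the prices of both $A$ and $A'$. Each pair $(2,k)$ with $k\in S$ costs at least $1/4$ under one of them. This proves (1).

In $D$, the pair $(1,1)$ costs $1/(K-1)$. Since $2K\beta\le T/2$, $\rho\le\kappa K^2\log T$, and $T\ge K^9$, Markov's inequality gives
$$\mathbb P_D\bigl(V(T)\le2K\beta\bigr)\le\frac{2\rho K^6\log T}T\le c_1\kappa T^{-1/10}.\tag{2}$$

**Case $\rho=\kappa K\log T$.** Take $J=S=\{3,4\}$. Let $\pi$ begin with 3 and end with 4, and let $\pi'$ be its reverse. Stop when $N_S>8\beta$ or $V>2K\beta$, or else at $T$. Fact 6, applied from $A$ to $D$, has
$$\mathcal I\le24\bigl[(8\beta+1)\epsilon^2+(2K\beta+1)\eta^2\bigr]\le c_2\kappa\log T+1.$$
The event in (1) is determined at the stopping time. Hence $\mathbb P_D(V(T)\le2K\beta)\ge e^{-2}T^{-2c_2\kappa}/4$, which contradicts (2).

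**Case $\rho=\kappa K^2$.** For each $j\in Q$, take $J=\{j\}$ and $S=Q\setminus\{j\}$. Let $\pi$ and $\pi'$ begin with $j$ and order the remaining arms oppositely. Write $A_j=A(\pi,J)$.

Let $m=\lfloor16\beta\rfloor+1$. Let $\sigma$ be the first round at which $N_Q=m$ or $V>2K\beta$, or $T$ if there is none. By (1), the event
$$\mathcal E_j=\{N_{Q\setminus\{j\}}(\sigma)\le8\beta,\ V(\sigma)\le2K\beta\}$$
has $\mathbb P_{A_j}(\mathcal E_j)\ge3/4$. Apply Fact 6 from $D$ to $A_j$. The average of $\mathcal I$ over $j\in Q$ is at most
$$24\Bigl[\frac{m\epsilon^2}{K-2}+(2K\beta+1)\eta^2\Bigr]\le\frac18.$$
By concavity of the square root, the average of $\mathbb P_D(\mathcal E_j)$ is at least $1/2$.

On $\mathcal E_j$, either $V(T)\le2K\beta$ or $N_Q(\sigma)=m$. In the latter case, the pair $(2,j)$ accounts for more than half of these $m$ draws, which is true of at most one $j$. By (2), the average is therefore at most $c_1\kappa+1/(K-2)<1/2$, a contradiction. ∎

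## Appendix C. Proof of Theorem 2

In both constructions, some pairs are designated *weak* and all others are strong. A weak pair has gap $\eta$ unless stated otherwise. Neither the prices $r_{ij}$ nor our upper bounds on $C^*$ depend on $\eta$. The law of a $T$-round history is continuous in the matrix. We may therefore let $\eta\to0$ in the regret guarantees, and matrices that differ only on pairs of gap $\eta$ then have the same limiting law.

### C.1 Part (i)

**The matrices.** Let $L=\lfloor K/4\rfloor$ and $n=2L-2$. Take a *core* of $2L+1$ arms that forms a regular tournament, so that each has $L$ losses in it. Choose a core arm $o$ and two core arms $a,a'$ that beat it. Call the other core arms $w_1,\dots,w_n$. Among the remaining *outer* arms, choose distinct arms $y_0,\dots,y_n$.

The weak pairs are $\{o,a\}$, $\{o,a'\}$, and $\{o,y_k\},\{w_k,y_k\}$ for $1\le k\le n$. Strong pairs within the core keep their directions. On strong pairs, core arms beat outer arms, except that $y_0\to o$. Pairs of outer arms are oriented arbitrarily. Thus $o$ has $L-1$ strong losses, every other core arm has $L$, and every outer arm has at least $2L-1$.

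In the matrix $A$, let $a\to o\to a'$, and let $o\to y_k\to w_k$ for all $k\ge1$. The winners are $a$ and $o$. Exchanging the roles of $a$ and $a'$ gives a matrix $A'$ with winners $a'$ and $o$.

In $A$, put weight 1 on the wins of $a$, on the strong core arcs, and on $y_0\to o$. Put weight $1/L$ on the remaining strong arcs from the core to outer arms. Reversing a set of weight less than 1 leaves $a$ with at most $L$ losses and every other arm with at least $L$. So this is a cover. Its only weak arc is $a\to o$, which is free, and each core pair costs at most $1/(K-1)$. Hence $C^*(A)\lesssim K$, and likewise $C^*(A')\lesssim K$.

For $1\le k\le n$, define $D_k$ by the arcs
$$o\to a,\qquad o\to a',\qquad y_j\to o\ \ (j\ge1),\qquad y_j\to w_j\ \ (j\ne k),\qquad w_k\to y_k.$$
Give $y_k\to o$ and $w_k\to y_k$ a gap $\epsilon$, chosen below. The unique winner is $w_k$, and $(o,o)$ costs $(2L-3)/(K-1)\ge1/3$. By (★) with $\theta=L$, the strong arcs and these two arcs form a cover. Thus $C^*(D_k)\le4K^2+\epsilon^{-2}$.

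**The argument.** By Theorem 1, $\rho_{\rm all}\ge\rho_{\rm uni}\gtrsim K^2$. If $\rho_{\rm all}\ge\kappa T/K^2$, the claim follows, so assume otherwise. Let $\mathbb P_0$ be the common limiting law of $A$ and $A'$, and let $\mathbb P_k$ be that of $D_k$.

Let $V$ count the rounds in which the pair is not $(o,o)$. Each such round costs at least $1/(2K)$ in $A$ or in $A'$. Hence $\mathbb E_0[V]\lesssim K^2\rho_{\rm all}\le\kappa T$, and so $\mathbb P_0(V\le T/2)\ge3/4$.

Let $N_k$ count the draws of $\{o,y_k\}$ and $\{w_k,y_k\}$. These pairs cost at least $1/10$ in $A$, so $\sum_k\mathbb E_0[N_k]\lesssim K\rho_{\rm all}$. Some $k$ therefore has $\mathbb E_0[N_k]\lesssim\rho_{\rm all}$.

Set $\epsilon^{-2}=c_3\rho_{\rm all}$, with $c_3$ large enough that $\epsilon\le1/4$ and that $\mathcal I\le1/8$ in Fact 6. Then $\mathbb P_k(V\le T/2)\ge1/2$, and the guarantee on $D_k$ gives
$$T/12\le\rho_{\rm uni}(4K^2+c_3\rho_{\rm all})\lesssim\rho_{\rm uni}\,\rho_{\rm all}.\qquad∎$$

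### C.2 Part (ii)

**The matrices.** There are two *sides* $i=1,2$, each with six arms $a_i,o_i,p_i,f_i,y_i,y_i'$. The other arms form a block $H$ of size 29 and a block $H'$ of size $K-41\ge K/6$. Omitting the index, the weak pairs of a side are

- the three pairs of the path $a-o-p-f$;
- the pairs $\{o,y\}$ and $\{o,y'\}$;
- all pairs between $\{y,y'\}$ and $H'$.

Orient the strong pairs so that $o$ has exactly 11 strong losses, $a$ and $p$ have exactly 12, and $f,y,y'$ have exactly 13, while every arm of $H\cup H'$ has at least 14. To do so, make $H$ a regular tournament, and let $H'$ lose every strong pair against an arm outside $H'$. Orient the strong pairs within $H'$ and among the twelve side arms arbitrarily. Each side arm now has at most 11 losses, and its pairs with $H$ supply the rest.

Each side is put in one of the five states below, with $y'$ treated like $y$. In states III–V, the arcs $y\to o$ and $y'\to o$ have a gap $\epsilon$, chosen below.

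| State | Path | Arcs at $y$ | $(L_a,L_o,L_p,L_f,L_y)$ |
|---|---|---|---|
| I | $a\to o\to p\to f$ | $o\to y\to H'$ | $(12,12,13,14,14)$ |
| II | $a\leftarrow o\leftarrow p\to f$ | $o\to y\to H'$ | $(13,12,12,14,14)$ |
| III | $a\leftarrow o\to p\to f$ | $o\leftarrow y\to H'$ | $(13,13,13,14,13)$ |
| IV | $a\leftarrow o\to p\to f$ | $o\leftarrow y\leftarrow H'$ | $(13,13,13,14,K-28)$ |
| V | $a\leftarrow o\leftarrow p\leftarrow f$ | $o\leftarrow y\to H'$ | $(13,14,13,13,13)$ |

Define three matrices by the states of sides 1 and 2:
$$A_1=(\mathrm I,\mathrm{II}),\qquad B_1=(\mathrm{IV},\mathrm{III}),\qquad D_1=(\mathrm V,\mathrm{III}).$$
Exchanging the two states gives $A_2$, $B_2$, and $D_2$.

In each matrix we apply (★) with $\theta=L\le13$, using strong losses wherever possible. At most $14K$ strong arcs are needed. The weak arcs needed are as follows.

- In $A_1$, take $w=a_1$. The weak arcs are $a_1\to o_1$ and $p_2\to o_2$. Both are free.
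- In $B_1$, take $w=o_1$. The weak arcs are $o_i\to a_i$ and $o_i\to p_i$ for $i=1,2$, together with $y_2\to o_2$ and $y_2'\to o_2$. All are free.
- In $D_1$, take $w=a_1$. Side 2 needs the same free arcs as in $B_1$. Side 1 needs the free arc $f_1\to p_1$ and the arcs $y_1\to o_1$ and $y_1'\to o_1$, each of price $1/(2(K-1))$.

The same holds with the sides exchanged. Therefore
$$C^*(A_i),\,C^*(B_i)\le112K,\qquad C^*(D_i)\le112K+\epsilon^{-2}/K.$$

**The argument.** Suppose that $\rho_{\rm all}\le\rho:=\kappa\sqrt{T(\log T)/K}$. The matrices $A_1,A_2$ have a common limiting law $\mathbb P_0$. The matrices $B_1,B_2,D_1,D_2$ have a common limiting law $\mathbb P_1$. Let $V$ count the rounds that use an arm outside $\{o_1,o_2\}$, and let $N$ count the draws of the four pairs $\{o_i,y_i\},\{o_i,y_i'\}$.

The only common winners of $A_1$ and $A_2$ are $o_1$ and $o_2$. Arm $o_i$ is not a winner of $D_i$. In $B_i$, the pairs $\{o_i,y_i\}$ and $\{o_i,y_i'\}$ cost at least $1/12$. These three observations give, respectively,
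$$\mathbb E_0[V]\le c_4\rho K^2,\qquad\mathbb E_1[T-V]\le c_4\rho(K^2+\epsilon^{-2}),\qquad\mathbb E_1[N]\le c_4\rho K.$$

Choose $\epsilon^{-2}=T/(8c_4\rho)$. This is at least $K^2$, since $\sqrt{T/\log T}\ge T^{1/4}\ge K^2$ and $\kappa$ is small. Then $\mathbb E_1[T-V]\le T/4$, so $\mathbb P_1(V\ge T/2)\ge1/2$.

Fact 6, applied from $\mathbb P_1$ to $\mathbb P_0$, has $\mathcal I=6\epsilon^2\mathbb E_1[N]\le48c_4^2\kappa^2\log T$. Hence
$$\tfrac14T^{-96c_4^2\kappa^2}\le\mathbb P_0(V\ge T/2)\le\frac{2c_4\rho K^2}T\le2c_4\kappa T^{-1/12}.$$
This is false for small $\kappa$. ∎

## Appendix D. Proof of Theorem 4

Give every test its own independent sequence of outcomes. Each scan is then defined independently of the scheduler, which decides only how far it advances.

**A single test.** Suppose first that $i\to k$ is false. The increments of $S_n$ are at least $-1$ and have mean at most $-1/(2\sqrt t)$. By Wald's identity, the expected length of the test is at most $2\sqrt t(\sqrt t+1)\le4t$. Acceptance at $n=\lceil32t\log T\rceil$ requires $S_n-\mathbb E[S_n]\ge n/(4\sqrt t)$. By Hoeffding's inequality, this has probability at most $e^{-n/(8t)}\le T^{-4}$.

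At most $T$ tests are started, so false acceptances contribute at most $1\le8C^*$ to the expected regret. From now on, we count only the cycles that begin before any false acceptance.

Suppose next that $e=(i\to k)$ is an arc and $t\ge h_e$. The increments have mean at least $1/(2\sqrt t)$. By Hoeffding's lemma, $\exp(-4S_n/\sqrt t)$ is a supermartingale, so the test rejects with probability at most $e^{-4}<1/8$. Let $\tau_e$ be the level at which a given scan accepts $e$. It follows that
$$\mathbb E[\tau_e]\le2h_e\sum_{r\ge0}2^r8^{-r}\le3h_e.$$

**Useful cycles.** Call the out-scan of $w$ and the in-scans of all $j\ne w$ *relevant*. Let $\nu_j$ be the number of draws that the relevant scan of $j$ makes until fewer than $b_j$ arcs of $E_j$ remain unaccepted.

The set $U_t=\{e\in E_j:\tau_e\ge t\}$ is determined before level $t$ begins, and this level contributes to $\nu_j$ only if $|U_t|\ge b_j$. In that case, by Lemma 3(b), its conditional expected length is at most
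$$4Kt+33t|U_t|\log T\le132(K+\log T)\sum_{e\in U_t}\gamma_ex_e\,t.$$
The levels $t\le\tau_e$ sum to at most $2\tau_e$. Thus $\mathbb E[\nu_j]\lesssim(K+\log T)G_j$.

Call a cycle *useful* if it advances the relevant scan of some $j$ that has made fewer than $\nu_j$ draws. The expected number of useful cycles is at most
$$\sum_j\mathbb E[\nu_j]\lesssim(K+\log T)G.\tag{3}$$

**The other cycles.** If some $k\ne w$ has $s_k<\theta$, then one of the two arms chosen in Line 2 also has this property, and the cycle is useful. Otherwise $u_w>\theta$, because $w$ is not certified, so the cycle is useful if $w$ leads. Hence a cycle that is not useful has a leader $i\ne w$ with
$$\theta\le s_i=\ell\le s_w\le L\le\theta.$$

We may therefore assume $\theta=L$. Condition on the history before the first cycle with $\ell=L$. The scouting data are reset in that cycle and not again. Let $Z_{ik}$ be the variable of Fact 7 for the fresh scouting sequence of the ordered pair $(i,k)$. These variables are independent. Write $\lambda_0=\log\log T\ge1$.

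All losses of $w$ have been accepted, so $w$ scouts only its wins $e=(w\to k)$. When it scouts such a pair after $n$ earlier samples,
$$\sqrt{n/h_e}-\sqrt{Z_{wk}}\le z_{wk}\le\sqrt{\psi_w}.$$
Since $\psi_w$ is nondecreasing, $n_{wk}\le1+2h_e(\psi_w+Z_{wk})$ at all times. Consequently,
$$\frac{n_w}{\psi_w}\le\Phi:=\sum_{e=(w\to k)}h_e\Bigl(3+\frac{2Z_{wk}}{\lambda_0}\Bigr).$$
Lemma 3(c) gives $\sum_{e\in E_w}h_e\le2G$. By Fact 7, $\mathbb E[\Phi]\lesssim G$.

An arm $i\ne w$ can lead only while $s_i=L$. Since $L_i>L$, we can fix, at the conditioning time, a loss $k_i\to i$ that stays unaccepted throughout this period. The minimum in Line 3 is at most $z_{ik_i}\le\sqrt{Z_{ik_i}}$, so $\psi_i\le\lambda_0+Z_{ik_i}$.

Arm $w$ is always eligible in Line 2, so $i$ leads only when $n_i\le\Phi\psi_i$. Each such cycle increases $n_i$ by one. Hence $i$ leads at most $1+\Phi(\lambda_0+Z_{ik_i})$ times. By independence, the expected number of cycles that are not useful is $\lesssim KG\lambda_0$.

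Each cycle makes at most four draws of cost at most one. Without a false acceptance, the commitment costs nothing. Combining this with (3) and $G\le8KC^*$ proves the theorem. ∎

## Appendix E. Proof of Theorem 5

With probability at least $1-K^2Te^{-2\lambda}\ge1-1/T$, every empirical mean based on $n\le T$ draws differs from its expectation by less than $\sqrt{\lambda/n}$. The complementary event contributes at most $1\le8C^*$ to the expected regret. We work on the good event. There, every established arc is true, and every open pair $e$ has $h_e$ larger than its level.

**Regret of the commitment.** A certified arm costs nothing. If Line 3 is reached, we claim that
$$\sum_{m=1}^vg_{i_m}\le6G.\tag{4}$$

Suppose that an arm $i\ne w$ is selected for the $t$-th time while $s_i<\theta$. At least $b_i$ of its losses are open, and each has $h_e\ge\max\{4,t-1\}\ge t/2$. Lemma 3(a) gives $G_i\ge g_it/4$. Selections of this kind therefore contribute at most $4G$ to (4).

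Now suppose that $i$ is selected while $s_i\ge\theta$. Then $\theta\le\ell\le s_w\le L$, so all four numbers are equal. Every open pair at $w$ is thus a win $e=(w\to k)$. It has $x_e\ge1/2$ by Lemma 3(c). It has $\gamma_e=g_k\ge s_k+1-\ell$, because $e$ is an unestablished loss of $k$. Finally, it has $h_e>v/(s_k-\ell+1)$ by Line 2(a).

Each such pair contributes at least $v/2$ to $G$, so $w$ has at most $2G/v$ open pairs. By Line 2(b), so does $i$. Hence $g_i=L_i-s_i\le2G/v$, and these selections contribute at most $2G$. This proves (4). The expected regret of Line 3 is therefore at most
$$\frac{6GT}{v(K-1)}\le\frac{48TC^*}v.$$

It remains to bound the regret of Lines 1 and 2. Put $v_0=\lceil v/K\rceil$.

**Case 1: $G>v_0/4$.** No pair exceeds level $v$. The number of draws is at most $2K^2\lambda v\le8K^3\lambda G\lesssim K^4\lambda C^*$.

**Case 2: $G\le v_0/4$ and $|W|=1$.** Every arc has $\gamma_e\ge1$. Once Line 1 has completed level $\lceil2G\rceil\le v_0$, every open arc has $h_e>2G$, so the open arcs have total weight less than $1/2$. By Lemma 3(a), fewer than $b_j$ arcs of each $E_j$ are open, and $w$ is certified. The number of draws is $\lesssim K^2\lambda G\lesssim K^3\lambda C^*$.

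Cases 1 and 2 prove the bound on $\rho_{\rm uni}$.

**Case 3: $G\le v_0/4$ and $|W|\ge2$.** Here $\theta=L\ge1$. Counting the arcs within $W$ gives $|W|\le2L+1\le3L$.

By Lemma 3(d), drawing every pair once costs $\frac12\sum_jg_j\le G/4$. So Line 1 costs at most $\lambda v_0G\lesssim\lambda vC^*$.

After Line 1, the open arcs that are not free have total weight at most $G/v_0\le1/4$. Let $s_k^0$ be the value of $s_k$ at that time. By Lemma 3(a), every non-winner $k$ has $s_k^0\ge L$. By Lemma 3(c), all wins of $w$ over non-winners are established.

If $\ell$ reaches $L$, then all losses of all winners are established. All wins of $w$ are then established, and $w$ is certified. Hence $\ell<L$ as long as Line 2 is running, and every arm with $s_i=\ell$ is a winner.

Each execution of Line 2(c) thus draws the pairs of one winner, at most $4\lambda$ times each. Its cost is at most $4\lambda\sum_kg_k/(2(K-1))\le8\lambda C^*$. The $v$ executions cost $\lesssim\lambda vC^*$ in total.

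For Line 2(a), fix a non-winner $k$ and put $m_k=s_k^0-L+1$, so that $1\le m_k\le s_k^0$. Consider the losses of $k$ at the end of Line 1. Any $m_k$ of the established losses, together with all the open ones, form a set of $b_k$ arcs. These $m_k$ established losses therefore have weight at least $1/2-1/4=1/4$. By averaging, the established losses have total weight at least $s_k^0/(4m_k)$. Since $h_e\ge4$,
$$G_k\ge\frac{g_kL}{m_k}.$$

Line 2(a) draws a pair $\{i,k\}$ with $i\in W$ at most $\lceil4\lambda v/m_k\rceil\le5\lambda v/m_k$ times. Its other draws are free. Its total cost is at most
$$3L\sum_{k\notin W}\frac{g_k}{2(K-1)}\cdot\frac{5\lambda v}{m_k}\le\frac{15\lambda vG}{2(K-1)}\le60\lambda vC^*.$$

The exploration regret in Case 3 is therefore $\lesssim\lambda vC^*$, which proves the bound on $\rho_{\rm all}$. For the last assertion, $T\ge K^9$ implies $\sqrt{T/\log T}\ge K$ and $K^4\log T\lesssim\sqrt{T\log T}$. ∎
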